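\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{boxedminipage}
\usepackage{fullpage}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ROPT}{\overline{\mathrm{OPT}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Learning from Revealed Preference\\ without Concavity, Rationality or Random Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to learn, from an agent's past purchases, to choose affordable bundles that she values highly. Zadimoghaddam and Roth did this with a number of observations quadratic in the number $n$ of goods, for an exactly optimizing agent who has a smooth, concave, separable utility and faces i.i.d.\ prices. We give a polynomial time algorithm for every monotone separable utility, every sequence of prices, and agents who make mistakes. Over $T$ days, with $K$ available quantities of each good, it loses $O(L^2+L\sqrt{\Gamma})$ relative to the agent. Here $L=O(\log(nKT))$, and $\Gamma$ is the total shortfall of the agent's purchases from the optimum of the concave relaxation. With $m$ i.i.d.\ observations of an optimizing agent, and no restriction on quantities, the expected loss is $\tilde O(1/m+\sqrt{\rho/m})$, where $\rho$ is the largest non-concavity of a single good. The number of goods enters only through logarithms. When there are many goods, this rate is optimal up to those logarithms for every $\rho$.
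\end{abstract}

\section{Introduction}
Imagine a shop that would like to fill a regular customer's basket for her. Each morning it knows its own prices and how much she has to spend, and each evening it sees what she bought. It is never told what any basket is worth to her, nor how far off its suggestion was. How long must it watch before its baskets are about as good as hers?

Zadimoghaddam and Roth \cite{ZR12} gave the first efficient algorithms for this version of the ``revealed preferences'' problem. Their most general theorem concerns utilities that are sums of concave functions, one for each of $n$ goods, with second derivatives bounded by $Q$. With probability $1-O(\delta)$ it finds a bundle within $\epsilon$ of optimal after
\[
O\Big(\frac{(nk)^2\log (nk/\delta)}{\delta}\Big)\ \text{ observations, where }\ k\approx\frac{2Q}{\epsilon}\cdot\max\frac{B}{p_j},
\]
and the maximum is the largest possible ratio of a budget to a price.

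Besides smoothness, the theorem rests on three assumptions that our shop cannot make. Concavity fails as soon as one good is indivisible. Customers do not optimize exactly, and with indivisible goods it is NP-hard for them to do so. Finally, prices are not drawn independently from one fixed distribution. In this paper we remove all of these assumptions with a single efficient algorithm, whose guarantee depends only polylogarithmically on $n$.

\subsection{Our Results}
We allow any monotone separable utility with values in $[0,1]$. Let $\rho\in[0,1]$ be the largest distance between the utility of a single good and its concave envelope. Thus $\rho=0$ for concave utilities, and a market may contain any number of indivisible goods worth at most $\rho$ each.

Our main result (Theorem~\ref{thm:online}) concerns an arbitrary sequence of $T$ days, with each good sold in at most $K$ quantities. Suppose that the agent's own mistakes cost her $Z$ in total. Then our bundles are worth in total at most
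\[
O\big(L^2+L\sqrt{\rho T+Z}\big),\qquad L=O(\log(nKT)),
\]
less than hers. The algorithm is deterministic and knows neither $\rho$ nor $Z$. The guarantee holds on every interval of days, so tastes may change at unannounced times. For an optimizing agent with a concave utility, the total loss is polylogarithmic under adversarial prices, and quantities may be continuous (Corollary~\ref{cor:concave}).

We then return to the i.i.d.\ model of \cite{ZR12}, with arbitrary quantities, prices and budgets. If the agent's mistakes cost her $\zeta$ per day on average, $m$ observations give expected loss
\[
\zeta+\tilde O\Big(\frac1m+\sqrt{\frac{\rho+\zeta}{m}}\Big)
\]
relative to the optimal bundle (Theorem~\ref{thm:iid}), where $\tilde O$ hides logarithms of $n$ and $m$. So every separable utility can be $(\epsilon,\delta)$-learned efficiently from $O\big((\frac1{\epsilon\delta}+\frac{\rho}{\epsilon^2\delta^2})\log^2\frac{n}{\epsilon\delta}\big)$ observations of an optimizing agent.

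Last, we show that with many goods and an optimizing agent, no algorithm has expected loss below $\Omega(1/m+\sqrt{\rho/m})$. We also show that a logarithmic dependence on $n$ cannot be avoided once either concavity or random prices is given up (Theorem~\ref{thm:lower}).

\subsection{Related Work}
The classical theory of revealed preference asks whether some utility explains a set of purchases \cite{Afr67}. Beigman and Vohra \cite{BV06} asked instead for prediction, and \cite{ZR12} made prediction efficient. Balcan et al.\ \cite{BDMUV14} showed that predicting an optimal bundle \emph{exactly} takes $\tilde\Theta(n/\delta)$ observations for linear utilities. They extended the upper bound to separable piecewise linear concave utilities with known segment lengths. Amin et al.\ \cite{ACDKR15} gave a mistake bound polynomial in $n$ for linear utilities and adversarial prices. We use the approximate criterion of \cite{ZR12}, which is why we can go below $n$ observations.

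Our problem is a case of inverse linear optimization, in which the feasible sets are arbitrary. There the generalization rate in dimension $d$ is $O(d/m)$ \cite{FMSM26}. Online, B\"armann, Pokutta and Schneider \cite{BPS17} used multiplicative weights, which in our setting lose $O(\sqrt{T\log(nK)})$. Bounds logarithmic in $T$ and polynomial in $d$ came next \cite{BFL21,GGKMPS21,STBO25}, and a horizon-free bound for M-convex sets \cite{OS26}. The optimal regret on the Euclidean ball is now known to be $\Theta(\sqrt d)$ \cite{Sak26a}, and is attained in polynomial time \cite{GGLMPW26}.

The closest result is Sakaue's \cite{Sak26b}. For utility vectors in the simplex he obtains regret $O(G\log d+\sqrt{GZ\log d})$, where $G$ bounds the Euclidean diameter of the feasible sets. Budget sets can have $G=\sqrt n$ even for linear utilities, and $G$ can be of order $\sqrt{nK}$ when a separable utility is written as a linear function of its increments. For concave utilities our bound has the same form, with $G$ replaced by a logarithm. His theorem covers all feasible sets and has no dependence on $T$, and it is the better bound when $\rho T\gg nK$. For constant $\rho$, the bound of \cite{BPS17} is as good as ours. The gain here is that a small $\rho$ and a small $Z$ can be exploited without paying any power of $n$.

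We borrow several tools. Our weights follow the Prod update \cite{CMS07}. We pool learning rates as in \cite{vEK16}, a device applied to suboptimal agents in \cite{STBO25}, and we use sleeping experts \cite{FSSW97}. Our reference measure is updated by a sleeping form of Soft-Bayes \cite{OLL17} with a fixed share \cite{HW98}. Lemma~\ref{lem:gap} is the usual Shapley--Folkman bound on a duality gap \cite{AE76}. The idea of charging the correlations of a random walk to an entropy comes from work on the localization of electrical flows in a fixed graph \cite{SRS18,GGNS26}. What we add is a walk driven by the learner's own errors, and a proof that the concave envelope of the agent's utility is a short combination of such walks.

\section{Preliminaries}
A \emph{bundle} is a vector $x\in[0,1]^n$. An \emph{example} $(p,B)$ consists of positive prices $p\in\bR^n$ and a budget $B\ge0$, and $x$ is \emph{affordable} if $p\cdot x\le B$. Throughout, a \emph{utility} is a function $v(x)=\sum_i v_i(x_i)$ in which each $v_i$ is nondecreasing, $v_i(0)=0$, and $v(1,\dots,1)\le1$. We do not assume continuity.

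\begin{definition}
The \emph{concave envelope} $\bar v_i(y)$ is the supremum of $\E\, v_i(Y)$ over finitely supported random variables $Y\in[0,1]$ with mean $y$. We put $\bar v(x)=\sum_i\bar v_i(x_i)$. The \emph{non-concavity} of $v$ is $\rho=\max_i\sup_y(\bar v_i(y)-v_i(y))$.
\end{definition}

Each $\bar v_i$ is concave, is at least $v_i$, vanishes at $0$, and takes its largest value $v_i(1)$ at $1$. Hence $\bar v$ is also a utility. Let $\OPT(p,B)$ and $\ROPT(p,B)$ be the suprema of $v$ and of $\bar v$ over affordable bundles. Because there is only one budget constraint, they differ by the non-concavity of just one good. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:gap}
For every example, $\OPT\le\ROPT\le\OPT+\rho$.
\end{lemma}

An \emph{observation} $(p,B,x)$ is an example together with an affordable bundle chosen by the agent. The \emph{loss} of an affordable bundle $y$ is $\OPT(p,B)-v(y)$. The agent \emph{optimizes} if her purchases have loss zero.

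\begin{definition}
An algorithm \emph{$(\epsilon,\delta)$-learns} a class of utilities from $m$ observations if the following holds for every utility in the class and every distribution over observations of an optimizing agent. With probability at least $1-\delta$ over $m$ i.i.d.\ observations, it outputs a (possibly randomized) rule for choosing affordable bundles whose loss on a fresh example exceeds $\epsilon$ with probability at most $\delta$.
\end{definition}

For a vector $z$ and a set $U$ of coordinates, $z(U)=\sum_{j\in U}z_j$, and $z_U$ is $z$ with the coordinates outside $U$ set to zero. We write $\one_j$ for the $j$th unit vector and $\one$ for the all-ones vector. All norms are $\ell_1$ norms.

\section{Random Walk Algorithm: Learning from Arbitrary Price Sequences}
In this section good $i$ is sold in known quantities $0=g_{i,0}<g_{i,1}<\dots<g_{i,K_i}\le1$, where $K_i\le K$. Bundles made of these quantities are \emph{grid bundles}. On each day $t=1,\dots,T$ the learner sees $(p_t,B_t)$, names an affordable grid bundle $\hat x_t$, and then sees an affordable grid bundle $x_t$. We assume nothing about how $p_t$, $B_t$ and $x_t$ are chosen. For a utility $v$ and an interval $I$ of days, let
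\[
R_I=\sum_{t\in I}\big(v(x_t)-v(\hat x_t)\big),\qquad
\Gamma_I=\sum_{t\in I}\big(\ROPT(p_t,B_t)-v(x_t)\big).
\]
By Lemma~\ref{lem:gap}, $\Gamma_I$ is at most $\rho|I|$ plus the total loss of the agent's purchases during $I$.

We begin with the structure of nearly optimal bundles. A \emph{cell} $j=(i,k)$ is the step from $g_{i,k-1}$ to $g_{i,k}$, and there are $N\le nK$ cells. Let $\chi(y)\in\{0,1\}^N$ indicate the cells contained in the grid bundle $y$, and let $a_{(i,k)}=\bar v_i(g_{i,k})-\bar v_i(g_{i,k-1})$. Then $a\ge0$, $\|a\|\le1$ and $\bar v(y)=a\cdot\chi(y)$. On day $t$, define:
\begin{itemize}
\item $\Delta_t=\chi(x_t)-\chi(\hat x_t)$, and its support $U_t$, the set of cells on which the two bundles disagree;
\item $c_t$, the probability vector on $U_t$ proportional to the cell prices $f_{(i,k)}=p_{t,i}(g_{i,k}-g_{i,k-1})$;
\item $D_t=2\,\ROPT(p_t,B_t)-\bar v(x_t)-\bar v(\hat x_t)\ge0$.
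\end{itemize}
The learner observes $\Delta_t$ and $c_t$, but not $D_t$.\footnote{Positive prices are needed only to define $c_t$. A free good can be handled by raising it to its largest grid quantity in $x_t$ and in every bundle that the learner considers that day.} We write $D_I=\sum_{t\in I}D_t$. The next lemma says that if both bundles are good, then values are almost proportional to prices where the bundles disagree.

\begin{lemma}\label{lem:structure}
If $U_t\ne\emptyset$, then $\|a_{U_t}-a(U_t)c_t\|\le2D_t$ and $a(U_t)\,|c_t\cdot\Delta_t|\le3D_t$.
\end{lemma}
\begin{proof}
Drop the index $t$. Let $z\in[0,1]^N$ satisfy $f\cdot z\le B$. The bundle with $y_i=\sum_kz_{(i,k)}(g_{i,k}-g_{i,k-1})$ is affordable. It has $\bar v(y)\ge a\cdot z$, since by concavity it is best to fill the cells of a good in order. So the maximum of $a\cdot z$ over these $z$ is at most $\ROPT$. Linear programming duality now gives $\lambda\ge0$ with $\lambda B+\sum_j(a_j-\lambda f_j)_+\le\ROPT$. Every affordable grid bundle $y$ therefore satisfies
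\[
\ROPT-\bar v(y)\ \ge\ \sum_j\big[(a_j-\lambda f_j)_+-(a_j-\lambda f_j)\chi_j(y)\big],
\]
and each term is nonnegative. Add this for $y=x$ and $y=\hat x$. A cell in $U$ contributes $|a_j-\lambda f_j|$, so $\|a_U-\lambda f(U)c\|\le D$. It follows that $|a(U)-\lambda f(U)|\le D$, which gives the first claim. The second follows from the first and $|a\cdot\Delta|=|\bar v(x)-\bar v(\hat x)|\le D$.
\end{proof}

The lemma suggests a random walk on the cells. On day $t$, a particle in $U_t$ jumps with some probability $\tau$ to a cell drawn from $c_t$, and other particles stay put. The learner can simulate this walk, and the unknown vector $a$ is almost stationary for it. So $a$ is a short combination of walks started from single cells. A walk that is strongly correlated with $\Delta_t$ gets mixed by the day's step, and this cannot happen often. Multiplicative weights can therefore compete with all of the walks at a cost that grows only logarithmically with $T$.

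There is one obstacle. Among nearly worthless cells the vectors $c_t$ may contradict one another, and a walk may circulate there forever without mixing. We detect this with a reference measure $\nu_t$, and delete a little of the walk's mass when it happens. The algorithm is in Figure~\ref{fig:walk}. Its \emph{walk experts} account for $\bar v$, and its \emph{dip experts} account for the places where $v$ dips below $\bar v$.

\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}
\noindent\textbf{WalkLearn}$(T)$:\\
\textbf{Setup:} Let $L=\lceil3\ln(3nKT)\rceil$. A \emph{rate} is a power of two $\eta\in[\frac1{8T},\frac12]$. Each rate has its own $\tau=\eta^2$, vectors $\nu_t$ starting from $\nu_1=\one/N$, and linear maps $M_t$ defined below. For each rate and each interval $[s,s']$ of days, create the following experts $h$, each with weight $W_1(h)=1$. On day $t$ an expert is a function $h_t$ on grid bundles, which is zero unless $s\le t\le s'$.
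\begin{itemize}
\item \emph{Walk experts:} $h_t(y)=\pm\,\pi_t^{s,j}\cdot\chi(y)$ for each cell $j$ and each sign, where $\pi_s^{s,j}=\one_j$ and $\pi_{t+1}^{s,j}=M_t\pi_t^{s,j}$.
\item \emph{Dip experts:} $h_t(y)=-\one[y_i\in J]$ for each good $i$ and each nonempty set $J$ of consecutive positive grid quantities of that good.
\end{itemize}
\textbf{Prediction on day $t$:}
\begin{enumerate}
\item \textbf{Let} $\hat v_t=\sum_hW_t(h)\eta_hh_t\big/\sum_hW_t(h)$, where $\eta_h$ is the rate of $h$.
\item \textbf{Predict} an affordable grid bundle $\hat x_t$ that maximizes $\hat v_t$ to within $1/T$.
\end{enumerate}
\textbf{Update after seeing $x_t$:}
\begin{enumerate}
\item \textbf{For} each expert, let $r_t(h)=h_t(x_t)-h_t(\hat x_t)$ and $W_{t+1}(h)=W_t(h)(1+\eta_hr_t(h))$.
\item \textbf{For} each rate, with $U=U_t$, let $q_t=(\nu_t)_U/\nu_t(U)$ and $\sigma_t=q_t\cdot\Delta_t$, and define
\[
P_tz=z-\tau z_U+\tau z(U)c_t,\qquad M_tz=P_tz-\frac{\tau\sigma_t^2}{L}z_U,\qquad
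\nu_{t+1}=P_t\nu_t+\frac{\one}{NT}.
\]
If $U=\emptyset$, take $c_t=q_t=0$, so that $P_t$ and $M_t$ are the identity.
\end{enumerate}
\end{boxedminipage}
\caption{The Random Walk Algorithm. Its inputs are the grid and the horizon $T$.}\label{fig:walk}
\end{figure}

Since $\tau\le1/4$, $|\sigma_t|\le1$ and $L\ge4$, the maps $P_t$ and $M_t$ preserve nonnegativity, and $P_t$ preserves total mass. Hence every $\pi^{s,j}_t$ is nonnegative with mass at most $1$, and $|r_t(h)|\le1$. For all $t\le T+1$ we also have
\begin{equation}\label{eq:nu}
\|\nu_t\|\le2,\qquad \nu_{t,j}\ge\frac1{NT}\ \text{ for every cell } j.
\end{equation}

There are at most $3T$ rates and $T^2$ intervals, so there are at most $9nK^2T^3$ experts. The hypothesis is separable, $\hat v_t(y)=\sum_i\hat v_{t,i}(y_i)$, with $\sum_i\max|\hat v_{t,i}|\le1$. To predict, round each value of each $\hat v_{t,i}$ down to a multiple of $1/(nT)$. A dynamic program over the goods then finds the cheapest bundle for each of the $O(nT)$ possible rounded totals, and we take the best affordable one. The whole algorithm therefore uses $\mathrm{poly}(n,K,T)$ arithmetic operations.

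The analysis has four steps. The first is the standard guarantee for the weights.

\begin{lemma}\label{lem:prod}
Every expert $h$ with rate $\eta$ satisfies $\sum_tr_t(h)\le L/\eta+\eta\sum_tr_t(h)^2$.
\end{lemma}
\begin{proof}
On day $t$ the total weight is multiplied by $1+\hat v_t(x_t)-\hat v_t(\hat x_t)\le1+1/T$. Thus $\ln W_{T+1}(h)\le1+\ln(9nK^2T^3)\le L$. Now use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$.
\end{proof}

For the next three lemmas we fix a rate. We first bound the sum of squares for a walk expert, whatever the data may be.

\begin{lemma}\label{lem:variation}
For every day $s$ and cell $j$, $\ \sum_{t=s}^T(\pi_t^{s,j}\cdot\Delta_t)^2\le14L/\tau$.
\end{lemma}
\begin{proof}
Write $\pi_t=\pi^{s,j}_t$ and $\xi_t=\|(\pi_t)_{U_t}-\pi_t(U_t)q_t\|$. Then $|\pi_t\cdot\Delta_t|\le\xi_t+\pi_t(U_t)|\sigma_t|$, so
\[
(\pi_t\cdot\Delta_t)^2\le2\xi_t^2+2\pi_t(U_t)\sigma_t^2 .
\]
The walk starts with mass $1$ and loses mass $\tau\sigma_t^2\pi_t(U_t)/L$ on day $t$. Hence $\sum_t\pi_t(U_t)\sigma_t^2\le L/\tau$. It remains to show that $\sum_t\xi_t^2\le6L/\tau$.

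For $y\ge0$ and $z>0$ let $\psi(y,z)=(y+z)\ln(1+y/z)-y$. This is the perspective of a convex function, so it is jointly convex and positively homogeneous. Its partial derivatives are $\ln(1+y/z)\ge0$ and $\ln(1+y/z)-y/z\le0$, and $\psi(0,z)=0$. Let $\Psi(\pi,\nu)=\sum_k\psi(\pi_k,\nu_k)\ge0$. Since $\psi(1,z)\le\ln(1+1/z)$, \eqref{eq:nu} gives $\Psi(\pi_s,\nu_s)\le\ln(1+NT)\le L$.

Fix a day with $U=U_t\neq\emptyset$, and let $\Pi z=z-z_U+z(U)c_t$, so that $P_tz=(1-\tau)z+\tau\Pi z$. Put $\omega=\pi_t+\nu_t$. By homogeneity, Pinsker's inequality and $\omega(U)\le3$,
\[
\Psi(\pi_t,\nu_t)-\Psi(\Pi\pi_t,\Pi\nu_t)
=\sum_{k\in U}\omega_k\ln\frac{\omega_k}{\omega(U)q_{t,k}}
\ \ge\ \frac{\|\omega_U-\omega(U)q_t\|^2}{2\omega(U)}\ \ge\ \frac{\xi_t^2}{6}.
\]
The last step uses $(\nu_t)_U=\nu_t(U)q_t$. We have $\pi_{t+1}\le P_t\pi_t$ and $\nu_{t+1}\ge P_t\nu_t$ coordinatewise, so monotonicity and then convexity give
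\[
\Psi(\pi_{t+1},\nu_{t+1})\le\Psi(P_t\pi_t,P_t\nu_t)\le\Psi(\pi_t,\nu_t)-\tau\xi_t^2/6 .
\]
This also holds when $U_t=\emptyset$, where $\xi_t=0$. Summing over $t$ completes the proof.
\end{proof}

Next we show that deletion does little harm to the cells that the agent values.

\begin{lemma}\label{lem:deletion}
For every utility and every interval $I$, $\ \sum_{t\in I}a(U_t)\sigma_t^2\le4L/\tau+22D_I$.
\end{lemma}
\begin{proof}
For $z\ge0$ and $\tau\le1/2$ we have
\[
\ln(1-\tau+\tau z)\ \ge\ \frac{\tau(z-1)}{1+\tau(z-1)}\ \ge\ 2\tau\,\frac{z-1}{z+1}.
\]
The second inequality holds because $(z-1)/(1+\tau(z-1))$ is nonincreasing in $\tau$.

Fix a day with $U=U_t\ne\emptyset$, write $c=c_t$ and $q=q_t$, and let $\theta_j=(c_j-q_j)/(c_j+q_j)\in[-1,1]$ for $j\in U$. The ratio $\nu_{t+1,j}/\nu_{t,j}$ is at least $1-\tau+\tau c_j/q_j$ on $U$, and at least $1$ elsewhere. Since $\sum_{j\in U}(c_j+q_j)\theta_j=0$, Cauchy--Schwarz gives
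\[
\sum_{j\in U}c_j\theta_j=\frac12\sum_{j\in U}\frac{(c_j-q_j)^2}{c_j+q_j}\ge\frac14\|c-q\|^2 .
\]
Together with the first claim of Lemma~\ref{lem:structure}, these facts give
\[
\sum_ja_j\ln\frac{\nu_{t+1,j}}{\nu_{t,j}}\ \ge\ 2\tau\sum_{j\in U}a_j\theta_j\ \ge\ 2\tau\Big(\frac14a(U_t)\|c_t-q_t\|^2-2D_t\Big).
\]
This is trivially true when $U_t=\emptyset$. Summed over $I$, the left side telescopes to at most $\ln(2NT)\le L$, by \eqref{eq:nu}. Thus $\sum_{t\in I}a(U_t)\|c_t-q_t\|^2\le2L/\tau+8D_I$. Finally, $\sigma_t^2\le2\|c_t-q_t\|^2+2|c_t\cdot\Delta_t|$, and the second claim of Lemma~\ref{lem:structure} finishes the proof.
\end{proof}

We can now write $a$ exactly as a combination of walks, with coefficients that do not change over time.

\begin{lemma}\label{lem:combination}
For every utility and every interval $I=[t_0,t_1]$ there are vectors $w_s\in\bR^N$, $s\in I$, such that
\[
a=\sum_{s=t_0}^t\sum_jw_{s,j}\,\pi_t^{s,j}\ \text{ for all }t\in I,\qquad\text{and}\qquad\sum_{s\in I}\|w_s\|\le5+8\tau D_I .
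\]
\end{lemma}
\begin{proof}
Let $w_{t_0}=a$ and $w_{s+1}=a-M_sa$. The identity holds at $t_0$. If it holds at $t$, then its right side at $t+1$ equals $M_ta+w_{t+1}=a$. Moreover
\[
w_{s+1}=\tau\big(a_{U_s}-a(U_s)c_s\big)+\frac{\tau\sigma_s^2}{L}a_{U_s}.
\]
By Lemmas~\ref{lem:structure} and~\ref{lem:deletion}, the norms add up to at most $1+2\tau D_I+4+22\tau D_I/L$. Now use $L\ge4$.
\end{proof}

\begin{theorem}\label{thm:online}
WalkLearn is deterministic and runs in polynomial time. For every sequence of observations, simultaneously for all utilities $v$ and all intervals $I$ of days,
\[
R_I=O\big(L^2+L\sqrt{\Gamma_I}\big),\qquad L=\lceil3\ln(3nKT)\rceil .
\]
\end{theorem}
\begin{proof}
Let $d_i=\bar v_i-v_i\ge0$ and $d=\bar v-v$, and put $S=2\Gamma_I+R_I$. Then
\[
R_I=\sum_{t\in I}a\cdot\Delta_t+\sum_{t\in I}\big(d(\hat x_t)-d(x_t)\big),\qquad
S=D_I+\sum_{t\in I}\big(d(\hat x_t)+d(x_t)\big).
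\]
Also $0\le S\le2T$, since $S=\sum_{t\in I}(2\,\ROPT(p_t,B_t)-v(x_t)-v(\hat x_t))$. Fix a rate $\eta$ and write $I=[t_0,t_1]$. We bound the two parts of $R_I$ in turn.

Apply Lemmas~\ref{lem:prod} and~\ref{lem:variation} to the two walk experts with cell $j$ and interval $[s,t_1]$. As $\tau=\eta^2$, we get $|\sum_{t=s}^{t_1}\pi_t^{s,j}\cdot\Delta_t|\le15L/\eta$. Lemma~\ref{lem:combination} then yields
\[
\sum_{t\in I}a\cdot\Delta_t=\sum_{s\in I}\sum_jw_{s,j}\sum_{t=s}^{t_1}\pi_t^{s,j}\cdot\Delta_t\ \le\ \frac{75L}{\eta}+120L\eta D_I .
\]

For each height $z>0$, split the grid quantities $y$ with $d_i(y)\ge z$ into maximal runs of consecutive quantities. No run contains $0$. Let $\mu_{i,J}$ be the Lebesgue measure of the set of heights at which $J$ is one of the runs. Then $d_i(y)=\sum_J\mu_{i,J}\one[y\in J]$ on the grid. Counting each run at its left end, and using that $v_i$ is nondecreasing,
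\[
\sum_{i,J}\mu_{i,J}=\sum_{i,k}\big(d_i(g_{i,k})-d_i(g_{i,k-1})\big)_+\le\|a\|\le1 .
\]
During $I$, the dip expert $(i,J)$ with interval $I$ has $r_t=\one[\hat x_{t,i}\in J]-\one[x_{t,i}\in J]$, and $r_t^2$ is at most the sum of these two indicators. Multiplying Lemma~\ref{lem:prod} by $\mu_{i,J}$ and summing gives
\[
\sum_{t\in I}\big(d(\hat x_t)-d(x_t)\big)\le\frac L\eta+\eta(S-D_I).
\]

Altogether $R_I\le76L/\eta+120L\eta S$ for every rate. Some rate satisfies $\frac14\le\eta\sqrt{1+S}\le\frac12$, and for this rate
\[
R_I\le364L\sqrt{1+2\Gamma_I+R_I}.
\]
If $R_I>0$, the right side is at most $364L\sqrt{1+2\Gamma_I}+\frac12(364L)^2+\frac12R_I$. The theorem follows.
\end{proof}

For concave utilities the learner can choose a grid itself, at a cost that depends only on the double logarithm of the price range. The proof is in Appendix~\ref{app}.

\begin{corollary}\label{cor:concave}
Let $T\ge2$, and suppose that an optimizing agent with a concave utility buys arbitrary bundles in $[0,1]^n$. Let prices and budgets be adversarial, subject to $\sum_ip_{t,i}\le\kappa B_t$ for a known $\kappa\ge3$. Then a deterministic algorithm with running time $\mathrm{poly}(n,T,\log\kappa)$ has total loss $O(\ln^2(nT\ln\kappa))$.
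\end{corollary}

\section{Learning Separable Utility Functions from Random Examples}
We now let the observations be i.i.d.\ and allow arbitrary quantities. A utility may jump at unknown places, so no grid fixed in advance will do. We let the agent's purchases supply the grid instead (Figure~\ref{fig:iid}). Rounding her later purchases down to it makes them slightly suboptimal, which Theorem~\ref{thm:online} tolerates.

\begin{figure}[ht]
\begin{boxedminipage}{\textwidth}
\noindent\textbf{SeparableLearn}$(m)$:\\
\textbf{Training Phase:}
\begin{enumerate}
\item \textbf{Let} the grid for good $i$ consist of $0$ and the quantities of $i$ in the first $T=m/2$ observations.
\item \textbf{Run} WalkLearn$(T)$ on the other $T$ observations, replacing each purchase $x$ by $\lfloor x\rfloor$, its rounding down to the grid. Keep $\hat v_1,\dots,\hat v_T$.
\end{enumerate}
\textbf{Classification Phase:}
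\begin{enumerate}
\item Given $(p,B)$, draw $t$ uniformly from $\{1,\dots,T\}$ and run the prediction step of WalkLearn with $\hat v_t$. (If the grid has no cells, predict the empty bundle.)
\end{enumerate}
\end{boxedminipage}
\caption{The algorithm for i.i.d.\ observations. Its input is an even sample size $m\ge4$.}\label{fig:iid}
\end{figure}

Fix a failure probability $\beta\in(0,1/2]$ and let $\Lambda=\ln(nm/\beta)$. The following lemma, proved in Appendix~\ref{app}, bounds the cost of rounding.

\begin{lemma}\label{lem:grid}
With probability at least $1-\beta/3$ over the grid, a fresh purchase $x$ has $\E[v(x)-v(\lfloor x\rfloor)]=O(\Lambda/T)$.
\end{lemma}

\begin{theorem}\label{thm:iid}
Let $v$ be a utility with non-concavity $\rho$. Let the observations be i.i.d., and let $\zeta$ be the expected loss of the agent's purchase. SeparableLearn runs in time $\mathrm{poly}(n,m)$. With probability at least $1-\beta$ over the observations, its expected loss on a fresh example is at most
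\[
\zeta+O\Big(\frac{\Lambda^2}{m}+\Lambda\sqrt{\frac{\rho+\zeta}{m}}\Big).
\]
In particular, for $\epsilon,\delta\le1/2$, it efficiently $(\epsilon,\delta)$-learns the utilities of non-concavity at most $\rho$ from
\[
m=O\Big(\Big(\frac1{\epsilon\delta}+\frac{\rho}{\epsilon^2\delta^2}\Big)\ln^2\frac{n}{\epsilon\delta}\Big)\ \text{ observations.}
\]
\end{theorem}
\begin{proof}
Let $Y_1,\dots,Y_T\in[0,1]$ be adapted random variables with conditional means $\mu_t$, and fix $\theta\in(0,1/2]$. Given the past, $e^{\pm\theta Y_t}$ has mean at most $\exp((\pm\theta+\theta^2)\mu_t)$. Since $\Lambda\ge\ln(3/\beta)$, Markov's inequality shows that each of
\begin{equation}\label{eq:conc}
\sum_tY_t\le(1+\theta)\sum_t\mu_t+\frac\Lambda\theta,\qquad\quad
(1-\theta)\sum_t\mu_t\le\sum_tY_t+\frac\Lambda\theta
\end{equation}
fails with probability at most $\beta/3$. Take $\theta=\min\{1/2,\sqrt{\Lambda/(\zeta T)}\}$, which is $1/2$ if $\zeta=0$. Then $\theta\zeta T$ and $\Lambda/\theta$ are both $O(\Lambda+\sqrt{\Lambda\zeta T})$.

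Condition on a grid as in Lemma~\ref{lem:grid}. Let $Z$ be the total loss of the rounded purchases given to WalkLearn. The first inequality in \eqref{eq:conc} gives $Z\le\zeta T+O(\Lambda+\sqrt{\Lambda\zeta T})$. For $I=[1,T]$, Lemma~\ref{lem:gap} gives $\Gamma_I\le\rho T+Z=O((\rho+\zeta)T+\Lambda)$. We may take $K=T$, so $L=O(\Lambda)$, and Theorem~\ref{thm:online} gives $R_I\le O(\Lambda^2+\Lambda\sqrt{(\rho+\zeta)T})$.

Now let $Y_t$ be the loss of $\hat x_t$, so that $\sum_tY_t=Z+R_I$. The hypothesis $\hat v_t$ depends only on earlier observations. Hence $\mu_t$ is its expected loss on a fresh example, and the expected loss of SeparableLearn is $\frac1T\sum_t\mu_t$. By the second inequality in \eqref{eq:conc},
\[
\sum_t\mu_t\le(1+2\theta)\big(Z+R_I+\Lambda/\theta\big)\le\zeta T+O\big(\Lambda^2+\Lambda\sqrt{(\rho+\zeta)T}\big).
\]
The three failure probabilities add up to at most $\beta$, which proves the first claim. For the second, take $\zeta=0$ and $\beta=\delta$. The stated $m$ makes the expected loss at most $\epsilon\delta$, and Markov's inequality applies.
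\end{proof}

\begin{remark}
For an optimizing agent, even monotonicity is unnecessary. Given any separable $v$ with values in $[0,1]$, replace $v_i(y)$ by $\sup_{z\le y}v_i(z)-v_i(0)$. Apart from additive constants, this changes neither the optimum nor the value of any quantity that is zero or purchased. These are the only quantities that SeparableLearn predicts.
\end{remark}

\section{A Lower Bound based on a Single Indivisible Good}
In this section we show that the term $\sqrt{\rho/m}$ is the true cost of non-concavity. One indivisible good is enough to cause it. Such a good lets the agent compare a fixed value with the total value of many other goods, while revealing nothing else about them.

\begin{theorem}\label{thm:lower}
Let $\rho\in[0,1]$ and $m\ge1$, and consider any learner, which may be randomized and computationally unbounded. In (a) and (b) the learner gets $m$ i.i.d.\ observations, and the claim holds for some distribution and some optimizing agent whose utility has non-concavity at most $\rho$.
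\begin{enumerate}
\item[(a)] If $n\ge16m+1$, the expected loss is $\Omega(1/m+\sqrt{\rho/m})$.
\item[(b)] If $\rho>0$ and $m\le\frac1\rho\log_4(\rho n/5)$, the expected loss is at least $\rho/64$.
\item[(c)] On some sequence of $\lfloor\log_2n\rfloor$ days, with an optimizing agent whose utility is linear, the expected total loss is at least $\frac12\lfloor\log_2n\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
Goods that a construction does not use have value zero. Suppose that $\rho>0$. Let $A$ be a $k\times\ell$ matrix of signs whose rows sum to zero, with $k\ge2\rho m$. Suppose that for some $\gamma>0$ and every $z\in\{\pm1\}^k$ there is a probability vector $w$ with $Aw=\gamma z$. Put $b=\lceil1/\rho\rceil\le2/\rho$. We claim that $b\ell+1$ goods force expected loss at least $\rho\gamma/64$.

Let $u=1/(2b)\in[\rho/4,\rho/2]$. Good $0$ is indivisible: it is worth $u/2$ if bought in full, and nothing otherwise. The other goods have linear utilities and form $b$ blocks of $\ell$ goods each. For each block independently, draw $z$ uniformly, and give the goods of the block the values $\frac u2(w_j+1/\ell)$. The total value is at most $1$, and the non-concavity is $u/2\le\rho$.

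There is one example for each block and each row $r$, and all are equally likely. Let $F$ be the set of the $\ell/2$ goods $j$ in the block with $A_{rj}=1$. Its value is $u/2+u\gamma z_r/4$. The budget is $1$. Good $0$ costs $1$, each good in $F$ costs $2/\ell$, and every other good costs $5$. Goods in $F$ yield value at least $u/4$ per unit of money, and the other linear goods yield at most $u/5$. So among the affordable bundles with $x_0<1$, the unique best is all of $F$. The only other affordable bundle is good $0$ alone. The agent's purchase therefore reveals $z_r$ and nothing else, and a prediction of the wrong kind loses at least $u\gamma/4\ge\rho\gamma/16$. There are $bk\ge2m$ examples, so a fresh one is unseen with probability at least $1/2$. The learner then picks the wrong kind with probability $1/2$. Averaging over the signs proves the claim.

(a) Suppose first that $\rho\ge1/m$. Let $k\in[2\rho m,4\rho m)$ be a power of two, let $H$ be a $k\times k$ Hadamard matrix, and let $A=[H,\,-H]$. The vector $y=k^{-3/2}H^{\top}z$ satisfies $Hy=z/\sqrt k$. It has Euclidean length $k^{-1/2}$, so $\|y\|\le1$. Form $w$ from the positive and negative parts of $y$, and spread any remaining mass uniformly. This gives $\gamma=1/\sqrt k$, and expected loss at least $\frac1{128}\sqrt{\rho/m}$ with $2bk+1\le16m+1$ goods.

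It remains to prove the bound $\Omega(1/m)$, which dominates when $\rho<1/m$. Take two goods with linear values $(\frac23,\frac13)$ or $(\frac13,\frac23)$, chosen at random, and unit prices. The budget is $1$ with probability $1/(2m)$, and is $2$ otherwise. With probability at least $1/2$ the learner sees only budget $2$ and learns nothing. It then loses at least $1/6$ on average when the budget is $1$. So its expected loss is at least $1/(24m)$.

(b) Let $k=\lceil2\rho m\rceil$, and let the columns of $A$ be all $2^k$ sign vectors. Then $\gamma=1$, and we need $b2^k+1\le5\cdot4^{\rho m}/\rho\le n$ goods.

(c) Start with a set $C$ of $2^{\lfloor\log_2n\rfloor}$ goods, and let $v(x)=x_i$ for a uniformly random $i\in C$. Each day, split $C$ into two halves and offer unit prices with budget $|C|/2$. The agent buys the half containing $i$, which is optimal, and this half becomes the new $C$. Given the past, $i$ is uniform in $C$, so the learner's bundle has expected value at most $1/2$.
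\end{proof}

Drawing $T=m$ days from the distribution in (a), with $\rho\ge1/T$, gives expected regret $\Omega(\sqrt{\rho T})$ while $\Gamma_{[1,T]}\le\rho T$. So the square root in Theorem~\ref{thm:online} is also necessary.

\section{Discussion}
For the task of choosing a valuable bundle, separability and a single budget constraint are enough to learn with only a polylogarithmic dependence on the number of goods. Non-concavity and the agent's mistakes enter through the same quantity $\Gamma$, and with many goods adversarial prices cost at most logarithmic factors more than random ones. Several questions remain.
\begin{enumerate}
\item What are the right logarithmic factors? For an optimizing agent with a concave utility and adversarial prices, we have a lower bound of $\Omega(\log n)$ and an upper bound of $O(L^2)$. Can the dependence on $T$ be removed?
\item Our lower bound concerns expected loss with many goods. What can efficient algorithms achieve when $\rho>0$ and $n$ is much smaller than $m$? Is the factor $1/\delta^2$ in Theorem~\ref{thm:iid} needed?
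\item With several resource constraints, the analogue of Lemma~\ref{lem:structure} places $a_{U_t}$ near a cone instead of a ray. Is there a substitute for the random walk in that case?
\end{enumerate}

\begin{thebibliography}{GGKMPS21}
\small
\bibitem[ACDKR15]{ACDKR15} K.~Amin, R.~Cummings, L.~Dworkin, M.~Kearns, and A.~Roth. Online learning and profit maximization from revealed preferences. In {\em AAAI}, 2015.
\bibitem[AE76]{AE76} J.-P. Aubin and I.~Ekeland. Estimates of the duality gap in nonconvex optimization. {\em Mathematics of Operations Research}, 1(3):225--245, 1976.
\bibitem[Afr67]{Afr67} S.N. Afriat. The construction of utility functions from expenditure data. {\em International Economic Review}, 8(1):67--77, 1967.
\bibitem[BDMUV14]{BDMUV14} M.-F. Balcan, A.~Daniely, R.~Mehta, R.~Urner, and V.V. Vazirani. Learning economic parameters from revealed preferences. In {\em WINE}, 2014.
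\bibitem[BFL21]{BFL21} O.~Besbes, Y.~Fonseca, and I.~Lobel. Online learning from optimal actions. In {\em COLT}, 2021.
\bibitem[BPS17]{BPS17} A.~B\"armann, S.~Pokutta, and O.~Schneider. Emulating the expert: Inverse optimization through online learning. In {\em ICML}, 2017.
\bibitem[BV06]{BV06} E.~Beigman and R.~Vohra. Learning from revealed preference. In {\em ACM EC}, 2006.
\bibitem[CMS07]{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. {\em Machine Learning}, 66:321--352, 2007.
\bibitem[FMSM26]{FMSM26} P.~Fatemi, H.~Maskan, S.~Sra, and P.~Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.
\bibitem[FSSW97]{FSSW97} Y.~Freund, R.E. Schapire, Y.~Singer, and M.K. Warmuth. Using and combining predictors that specialize. In {\em STOC}, 1997.
\bibitem[GGKMPS21]{GGKMPS21} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme, and J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In {\em NeurIPS}, 2021.
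\bibitem[GGLMPW26]{GGLMPW26} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem[GGNS26]{GGNS26} O.~Gurel-Gurevich, A.~Nachmias, and S.~Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.
\bibitem[HW98]{HW98} M.~Herbster and M.K. Warmuth. Tracking the best expert. {\em Machine Learning}, 32:151--178, 1998.
\bibitem[OLL17]{OLL17} L.~Orseau, T.~Lattimore, and S.~Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In {\em ALT}, 2017.
\bibitem[OS26]{OS26} T.~Oki and S.~Sakaue. Finite and corruption-robust regret bounds in online inverse linear optimization under M-convex action sets. arXiv:2602.01682, 2026.
\bibitem[Sak26a]{Sak26a} S.~Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
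\bibitem[Sak26b]{Sak26b} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem[SRS18]{SRS18} A.~Schild, S.~Rao, and N.~Srivastava. Localization of electrical flows. In {\em SODA}, 2018.
\bibitem[STBO25]{STBO25} S.~Sakaue, T.~Tsuchiya, H.~Bao, and T.~Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. arXiv:2501.14349, 2025.
\bibitem[vEK16]{vEK16} T.~van Erven and W.M. Koolen. MetaGrad: Multiple learning rates in online learning. In {\em NIPS}, 2016.
\bibitem[ZR12]{ZR12} M.~Zadimoghaddam and A.~Roth. Efficiently learning from revealed preference. In {\em WINE}, 2012. arXiv:1211.4150.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
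The first inequality holds because $v\le\bar v$. For the second, fix an affordable $y$ and $\alpha>0$. Choose finitely supported $Y_i$ with means $y_i$ and $\sum_i\E\,v_i(Y_i)\ge\bar v(y)-\alpha$. Keeping the supports fixed, maximize $\sum_i\E\,v_i(Y_i)$ over the probabilities, subject to $\sum_ip_i\E Y_i\le B$. Apart from nonnegativity, this linear program has $n+1$ constraints, so it has an optimal solution with at most $n+1$ nonzero variables. Every good needs at least one, so at most one $Y_i$ in this solution is not constant. The bundle $(\E Y_i)_i$ is affordable, and its value is at least $\sum_i\E\,v_i(Y_i)-\rho$. Hence $\OPT\ge\bar v(y)-\alpha-\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:concave}]
Let $K=\lceil T\ln(\kappa T)\rceil+1$. For every good use the quantities $0$ and $(1-1/T)^k$ for $0\le k<K$. The smallest positive one, $g$, is at most $1/(\kappa T)$. In place of a purchase $x$, give WalkLearn the bundle $x'$ obtained by rounding each $\max\{(1-1/T)x_i,\,g\}$ down to the grid. It costs at most $(1-1/T)B+g\kappa B\le B$. Also $x'\ge(1-1/T)^2x$ coordinatewise, so $v(x')\ge v(x)-2/T$ by monotonicity and concavity. Since $\bar v=v$, the modified purchases have $\Gamma_{[1,T]}\le2$. By Theorem~\ref{thm:online}, the learner's total loss is at most $2+O(L^2)$, where $L=O(\ln(nT\ln\kappa))$.
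\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $\alpha=\ln(3n(T+1)/\beta)/(T-1)=O(\Lambda/T)$. A \emph{gap} of good $i$ is a maximal subinterval of $[0,1]$ containing none of its grid quantities. We show that, with probability at least $1-\beta/3$, a fresh $x_i$ falls in each gap with probability at most $\alpha$.

Let $g$ be $0$ or one of the $T$ sampled quantities of good $i$, and condition on its value. If $\Pr[x_i>g]\le\alpha$, the gap starting at $g$ is small enough. Otherwise let $g'$ be the least number with $\Pr[g<x_i\le g']\ge\alpha$, so that $\Pr[g<x_i<g']\le\alpha$. Except with probability $e^{-\alpha(T-1)}$, another sampled quantity lies in $(g,g']$, and then the gap starting at $g$ is contained in $(g,g')$. A union bound over the $n(T+1)$ choices of $i$ and $g$ proves the assertion.

Rounding down within a gap loses at most the increase of $v_i$ between the endpoints of that gap. These increases add up to at most $v_i(1)$. Hence $\E[v(x)-v(\lfloor x\rfloor)]\le\alpha\sum_iv_i(1)\le\alpha$.
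\end{proof}

\end{document}
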